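# Linear scalarization of approximate proper solutions in Banach spaces: necessary and sufficient conditions for nearly subconvexlike problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, Huerga and Novo characterized the $(C,\varepsilon)$-proper solutions of nearly subconvexlike vector optimization problems through strictly positive functionals. Their hypothesis forces the ordering cone to have a weakly compact base. For Banach objective spaces, we determine exactly when this characterization is valid, both for a fixed approximation set $C$ and for all $C$ at once. In the second case the condition is a property of the cone that we call tangential compactness. Every nonreflexive separable Banach space contains solid cones with this property and without a weakly compact base. Under the Slater condition and joint near subconvexlikeness, we deduce a saddle point characterization with no loss in the error.

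## 1. Introduction

Linear scalarization is a basic tool of vector optimization, since multiplier rules, duality and saddle point theorems are usually derived from it. For proper solutions in the sense of Benson [2], the scalarizing functional must be strictly positive on the ordering cone $D$, so a strict separation theorem for two cones is needed. Such theorems go back to Klee [17], and the usual ones require a compact or weakly compact base of $D$ (see [4, 6] and [16, Theorem 3.22]).

Gao, Yang and Teo [9] introduced approximate Benson proper solutions, which depend on a set $C\subset D\setminus\{0\}$ and a number $\varepsilon\ge 0$. Gutiérrez, Huerga and Novo [14, Theorems 3.2 and 3.4, Corollary 3.6] characterized them by linear scalarization, with the same error in the necessary and in the sufficient condition. They used an approximate form of the near subconvexlikeness of [23]. They also assumed that the polar cone of $D$ has interior points, in a topology for which this forces $D$ to have a weakly compact base.

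This line of work was continued with duality theorems [15], an algebraic version for improvement sets [13], and sublinear scalarizations of nonconvex problems [11]. Nonlinear cone separation has also been studied intensively [10, 12]. The linear separation theorem used in these last papers still requires a weakly compact base (see [10, Proposition 2.2]). To our knowledge, no weaker hypothesis is known to suffice for arbitrary $C$. When $C+D\subset C$, one can use instead the Kreps–Yan theorem [18, 20, 22].

In this paper we find the exact hypotheses of the scalarization theorem of [14] when the objective space is a Banach space. We have three objectives.

First, we characterize the pairs $(C,D)$ for which the theorem holds (Theorem 3.4). In separable spaces, the only obstruction is a certain kind of sequence in $D$.

Second, and this is our main result, we prove that the theorem holds for all $C$ if and only if $D$ is *tangentially compact* (Theorem 3.8). If $D$ has a weakly compact base, every sequence of unit vectors of $D$ has a nonzero weak cluster point. Tangential compactness asks this only of the sequences that are asymptotically supported together with a fixed nonzero point of $D$. The condition is strictly weaker in every nonreflexive separable space. In reflexive spaces, a weakly compact base turns out to be necessary.

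Third, under the Slater condition and a single convexity assumption, we characterize the same solutions by saddle points, without the doubling of the error that occurs in [14].

The paper is organized as follows. Section 2 contains the notation, the problem and the new notions. In Section 3 we prove the scalarization theorems and give examples. Section 4 deals with multipliers and saddle points, and Section 5 contains the conclusions.

## 2. Preliminaries

Except in Proposition 3.12, $Y$ is a real Banach space with closed unit ball $\mathbb B$. It is ordered by a closed, convex and pointed cone $D\neq\{0\}$. For $Q\subset Y$ we write $\operatorname{cone}Q=\mathbb R_+Q$ and
$$Q^+=\{m\in Y^*: m(y)\ge 0\ \ \forall y\in Q\},\qquad D^{s+}=\{\mu\in Y^*:\mu(d)>0\ \ \forall d\in D\setminus\{0\}\}.$$
For $\mu\in D^{s+}$, the set $B_\mu=\{d\in D:\mu(d)=1\}$ is called a base of $D$. The cone $D$ has a bounded base if and only if there is $\mu_0\in Y^*$ with
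$$\mu_0(d)\ge\|d\|\qquad\forall d\in D. \tag{1}$$
For $m\in Y^*$ we put $\rho(m)=\sup\{-m(d):d\in D\cap\mathbb B\}$, so that
$$m(d)\ge-\rho(m)\|d\|\qquad\forall d\in D. \tag{2}$$
We denote by $\mathcal A$ the family of closed convex cones $A\subset Y$ such that $A\cap(-D)=\{0\}$.

Throughout, $C$ is a nonempty subset of $D\setminus\{0\}$ and $\varepsilon\ge0$. We set $C(\varepsilon)=\varepsilon C$ if $\varepsilon>0$, $C(0)=\operatorname{cone}C\setminus\{0\}$, and $\tau_C(\mu)=\inf_{c\in C}\mu(c)$. For $\mu\in D^+$, the infimum of $\mu$ on $C(\varepsilon)$ is $\varepsilon\tau_C(\mu)$.

We study the problem
$$\min f(x)\quad\text{subject to }x\in S=\{x\in X:g(x)\in-K\}, \tag{P}$$
where $X$ is a nonempty set, $f:X\to Y$ and $g:X\to Z$. Here $Z$ is a Hausdorff locally convex space and $K\ne Z$ is a convex cone that is solid, i.e., has nonempty interior. The Slater condition means that $g(X)$ meets $-\operatorname{int}K$. For $h:X\to\mathbb R$ and $\delta\ge0$, the set $\delta\text{-}\operatorname{argmin}_Sh$ consists of the points $x_0\in S$ with $h(x_0)-\delta\le h(x)$ for all $x\in S$.

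**Definition 2.1** ([9, 14]). Let $x_0\in S$ and
$$A(x_0)=\operatorname{cl}\operatorname{cone}\big(f(S)+C(\varepsilon)-f(x_0)\big).$$
The point $x_0$ is a *$(C,\varepsilon)$-proper solution* of (P), written $x_0\in\operatorname{Be}(f,S,C,\varepsilon)$, if $A(x_0)\cap(-D)=\{0\}$. The mapping $f-f(x_0)$ is *nearly $(C,\varepsilon)$-subconvexlike* on $S$ if $A(x_0)$ is convex.

**Definition 2.2.** Property $\mathrm{LS}(C,\varepsilon)$ holds if, for every problem (P) and every $x_0\in S$ such that $f-f(x_0)$ is nearly $(C,\varepsilon)$-subconvexlike on $S$,
$$x_0\in\operatorname{Be}(f,S,C,\varepsilon)\iff x_0\in\varepsilon\tau_C(\mu)\text{-}\operatorname{argmin}_S(\mu\circ f)\ \text{ for some }\mu\in D^{s+}.$$

**Remark 2.3.** Theorems 3.2 and 3.4 of [14] state that $\mathrm{LS}(C,\varepsilon)$ holds, in any Hausdorff locally convex space, if $D^+$ has a weak* interior point. Even an interior point $\mu$ for the Mackey topology $\tau(Y^*,Y)$ yields a weakly compact base. Indeed, suppose that $\mu+V\subset D^+$, where $V$ is a balanced Mackey neighborhood of $0$. Then $\mu\in D^{s+}$, and $B_\mu$ is a closed convex subset of the polar of $V$, which is weakly compact.

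The next two notions will replace this hypothesis.

**Definition 2.4.** A sequence $(d_n)\subset D$ is *tangential* if there are $d_0\in D\setminus\{0\}$ and functionals $\mu_k\in D^+$ with $\|\mu_k\|=1$ such that
$$\eta_N:=\sup_{n,k\ge N}\mu_k(d_0+d_n)\to0\qquad(N\to\infty). \tag{3}$$
The cone $D$ is *tangentially compact* if every tangential sequence of unit vectors has a nonzero weak cluster point.

Subsequences of tangential sequences are tangential, and $d_0$ may be replaced by any positive multiple. A cone with a weakly compact base is clearly tangentially compact.

**Definition 2.5.** Let $\emptyset\ne\Gamma\subset D$. A sequence $(y_n)$ is *$\Gamma$-singular* if it lies in $d_0+D$ for some $d_0\in D\setminus\{0\}$ and there are $r_n>0$, $r_n\to0$, such that the set
$$M=\{m\in\Gamma^+: m(y_n)\le r_n\ \ \forall n\}$$
satisfies the following conditions:

- (S1) for each $d\in D\setminus\{0\}$ there is $m\in M$ with $m(d)>0$;
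- (S2) there are $m_k\in M$ with $\|m_k\|=1$ and $\rho(m_k)\to0$.

The cone $D$ has the *Kreps–Yan property* if $A^+\cap D^{s+}\ne\emptyset$ for every $A\in\mathcal A$ with $D\subset A$. It is known that this always holds when $Y$ is separable (cf. [20, Theorem 1]). Indeed, the open sets $\{m>0\}$, with $m\in A^+\subset D^+$ and $\|m\|=1$, cover $D\setminus\{0\}$. If $m_1,m_2,\dots$ give a countable subcover, then $\sum_j2^{-j}m_j\in A^+\cap D^{s+}$.

We shall use two classical results.

- **(BP)** The support points of a closed convex subset of $Y$ are dense in its boundary (Bishop and Phelps [3]).
- **(KP)** A bounded sequence in $Y$ that is bounded away from $0$ and has no nonzero weak cluster point has a basic subsequence (Kadec and Pełczyński, see [1, Theorem 1.5.6]).

Every basic sequence $(y_n)$ satisfies
$$\bigcap_N\operatorname{cl}\operatorname{span}\{y_n:n\ge N\}=\{0\}. \tag{4}$$

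## 3. Linear scalarizations

We begin by expressing $\mathrm{LS}(C,\varepsilon)$ as a separation property. The "if" part of (a) is the argument of [14], and (b) is standard.

**Lemma 3.1.**

(a) $\mathrm{LS}(C,\varepsilon)$ holds if and only if $A^+\cap D^{s+}\neq\emptyset$ for every $A\in\mathcal A$ with $C\subset A$.

(b) If $A\in\mathcal A$ and $G\subset D\setminus\{0\}$ is nonempty, convex and weakly compact, then $A+\operatorname{cone}G\in\mathcal A$.

*Proof.* (a) We have $C\subset A(x_0)$. For $\mu\in D^{s+}$, the relation $x_0\in\varepsilon\tau_C(\mu)\text{-}\operatorname{argmin}_S(\mu\circ f)$ is equivalent to $\mu\in A(x_0)^+$, and this implies $A(x_0)\cap(-D)=\{0\}$. The "if" part follows.

Conversely, let $C\subset A\in\mathcal A$. Take $X=A$, $f(x)=x$, $Z=\mathbb R$, $K=\mathbb R_+$, $g\equiv-1$ and $x_0=0$. Then $S=A$ and $A(x_0)\subset A$. Equality holds because $a=\lim_n(na+c)/n$ for $a\in A$ and $c\in C(\varepsilon)$. Hence $\mathrm{LS}(C,\varepsilon)$ provides an element of $A^+\cap D^{s+}$.

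(b) Let $a_n+t_nc_n\to y$ with $a_n\in A$, $t_n\ge0$ and $c_n\in G$. We may assume that $c_n\to c\in G$ weakly and $t_n\to t\in[0,\infty]$. If $t=\infty$, then $a_n/t_n\to-c$ weakly, so $-c\in A$, which is impossible. Hence $a_n\to y-tc$ weakly and $y-tc\in A$. Thus the convex cone $A+\operatorname{cone}G$ is closed.

If $a+tc=-d$ with $a\in A$, $t\ge 0$, $c\in G$ and $d\in D$, then $a\in-D$. So $a=0$, and $d=0$ by pointedness. $\square$

The next lemma rests on the iteration used in the proof of the open mapping theorem.

**Lemma 3.2.** If $A\in\mathcal A$, there are $m_k\in A^+$ with $\|m_k\|=1$ and $\rho(m_k)\to0$.

*Proof.* Let $W=\operatorname{cl}(A+(D\cap\mathbb B))$, and suppose that $\delta\mathbb B\subset W$ for some $\delta>0$. By homogeneity, each $y\in Y$ can be written as
$$y=a+d+y',\qquad a\in A,\quad d\in D,\quad\|d\|\le\|y\|/\delta,\quad\|y'\|\le\|y\|/2 .$$
Fix $q\in D\setminus\{0\}$. Apply this decomposition to $-q$ and then to the successive remainders. We obtain $a_j\in A$ and $d_j\in D$ with $\sum_j\|d_j\|<\infty$ and $\sum_{j\le n}(a_j+d_j)\to-q$. Put $d=\sum_jd_j\in D$. Then $-q-d\in A\cap(-D)=\{0\}$, which contradicts pointedness.

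Hence there are $w_k\notin W$ with $\|w_k\|\le1/k$. By separation, there are $m_k$ of norm one with $m_k(w)>m_k(w_k)\ge-1/k$ for all $w\in W$. Therefore $m_k\in A^+$ and $\rho(m_k)\le1/k$. $\square$

**Lemma 3.3.** If there is a $\Gamma$-singular sequence, then there is $A\in\mathcal A$ with $\Gamma\subset A$ and $A^+\cap D^{s+}=\emptyset$.

*Proof.* Let $y_n,d_0,r_n,M,m_k$ be as in Definition 2.5. We first find $u\in Y$, numbers $s_n\ge r_n$ with $s_n\to0$, and $\psi_k\in\Gamma^+$ such that
$$\rho(\psi_k)\to0,\qquad\psi_k(y_n+s_nu)\le-s_n\quad\forall k,n. \tag{5}$$

Suppose that $(m_k)$ has a weak* cluster point $\mu\ne0$. Then $\mu\in M$, since $M$ is weak* closed, and $\mu\in D^+$ by (2). So (5) holds with $\psi_k=\mu$, $s_n=r_n$ and any $u$ such that $\mu(u)=-2$.

Otherwise $m_k\to0$ in the weak* topology. Put $s_n=r_n+\sqrt{r_n}$ and
$$\theta_k=\frac1k+\rho(m_k)+\sup_n\frac{\max\{m_k(y_n),0\}}{s_n}.$$
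The $n$-th quotient is at most $\sqrt{r_n}$ for every $k$, and for fixed $n$ it tends to $0$ as $k\to\infty$. Hence $\theta_k\to0$ and $\|m_k/\theta_k\|\to\infty$. By the uniform boundedness principle, there is $u\in Y$ such that $m_k(u)/\theta_k\to-\infty$ along a subsequence. We may thus assume that $\gamma_k:=-m_k(u)-\theta_k>0$ for all $k$ and that $\theta_k/\gamma_k\to0$. For $\psi_k=m_k/\gamma_k$ we get
$$\rho(\psi_k)\le\frac{\theta_k}{\gamma_k},\qquad\psi_k(y_n+s_nu)\le\frac{s_n(\theta_k+m_k(u))}{\gamma_k}=-s_n,$$
which proves (5).

Now define
$$M'=\{m\in\Gamma^+:m(y_n+s_nu)\le0\ \ \forall n\},\qquad A=\{y\in Y:m(y)\ge0\ \ \forall m\in M'\}.$$
Then $A$ is a closed convex cone that contains $\Gamma$ and all the vectors $-(y_n+s_nu)$.

Let $d\in D\setminus\{0\}$. By (S1) there is $\nu\in M$ with $\nu(d)>0$. With $\beta=1+|\nu(u)|$ we have $\nu(y_n+s_nu)\le\beta s_n$, so $\nu+\beta\psi_k\in M'$ by (5). For large $k$,
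$$(\nu+\beta\psi_k)(d)\ge\nu(d)-\beta\rho(\psi_k)\|d\|>0.$$
Thus $-d\notin A$, and so $A\in\mathcal A$.

Finally, if $\mu\in A^+\cap D^+$, then $\mu(d_0)\le\mu(y_n)\le-s_n\mu(u)\to0$. Hence $\mu\notin D^{s+}$. $\square$

**Theorem 3.4.** Let $\varepsilon\ge0$ and $\emptyset\neq C\subset D\setminus\{0\}$. Then $\mathrm{LS}(C,\varepsilon)$ holds if and only if $D$ has the Kreps–Yan property and there is no $C$-singular sequence. If $Y$ is separable, the first of these two conditions can be omitted.

*Proof.* Necessity follows from Lemmas 3.1(a) and 3.3.

For sufficiency, let $C\subset A\in\mathcal A$. By the Kreps–Yan property and Lemma 3.1(a), it is enough to prove that $\operatorname{cl}(A+D)\in\mathcal A$. If this fails, there are $d_0\in D\setminus\{0\}$, $y_n\in d_0+D$ and $a_n\in A$ with $a_n+y_n\to0$. Put $r_n=\|a_n+y_n\|+1/n$. Each $m\in A^+$ of norm one belongs to $C^+$ and satisfies
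$$m(y_n)\le m(a_n+y_n)\le r_n ,$$
so it belongs to the set $M$ of Definition 2.5. Condition (S1) follows by separating $-d$ from $A$, and (S2) follows from Lemma 3.2. Hence $(y_n)$ is $C$-singular, a contradiction. $\square$

**Remark 3.5.** (a) The validity of $\mathrm{LS}(C,\varepsilon)$ does not depend on $\varepsilon$, and it depends on $C$ only through $C^+$.

(b) If $C+D\subset C$, then $C^+=D^+$. Every $m\in M$ then vanishes at $d_0$, so there are no $C$-singular sequences. In this case Theorem 3.4 reduces to the Kreps–Yan property.

**Example 3.6.** Let $Y=\ell^p$ with $1\le p<\infty$, $D=\ell^p_+$ and $C=\{e_j:j\in I\}$, where $\emptyset\ne I\subset\mathbb N$. Then $\mathrm{LS}(C,\varepsilon)$ holds if and only if $\mathbb N\setminus I$ is finite.

Indeed, suppose that $\mathbb N\setminus I$ is finite. By Lemma 3.1(b), every $A\in\mathcal A$ containing $C$ lies in a member of $\mathcal A$ that contains all the $e_j$, and hence $D$. So the Kreps–Yan property applies.

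Otherwise, take distinct indices $i,j_0,j_1,\dots$ outside $I$, and put $y_n=e_{j_0}+2^ne_{j_n}$ and $r_n=1/n$. The set $M$ contains $e_i^*$, which gives (S2). It also contains a positive multiple of each $e_j^*$ with $j\ne j_0$, and the functional $e_{j_0}^*-\sum_{n\ge1}2^{-n}e_{j_n}^*$. This gives (S1), so $(y_n)$ is $C$-singular.

We now turn to the cones that work for every $C$. The second paragraph of the next proof recovers a known fact (see [5, 19]).

**Lemma 3.7.** Suppose that $D$ has no bounded base. Then there are $d_0\in D\setminus\{0\}$, $\mu\in D^+$ with $\|\mu\|=1$, and unit vectors $d_n\in D$ such that $\mu(d_0)=0$, $\mu(d_n)\le1/n^2$ for $n\ge1$, and $(d_n)$ has no nonzero weak cluster point. In particular, $D$ is not tangentially compact.

*Proof.* We have $\dim Y\ge2$, so $Y\setminus\{0\}$ is connected and $D$ has a nonzero boundary point. By (BP), some $\mu$ of norm one attains its minimum on $D$ at a point $d_0\ne0$. Since $D$ is a cone, $\mu\in D^+$ and $\mu(d_0)=0$.

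We claim that $0$ is in the weak closure of the set of unit vectors of $D$. Otherwise there is a continuous linear map $T:Y\to\mathbb R^l$ with $\|Td\|\ge\|d\|$ for all $d\in D$. Suppose that $Tv_n\to w$ and $Tv_j'\to-w$, where $v_n,v'_j\in D$. Then $\|v_n+v_j'\|\to0$ as $n,j\to\infty$. Hence $(v_n)$ is a Cauchy sequence whose limit lies in $D\cap(-D)$, and so $w=0$. Thus the cone $\operatorname{cl}T(D)\subset\mathbb R^l$ is pointed, and some linear form $\xi$ dominates the norm on it. Then $\xi\circ T$ satisfies (1), a contradiction.

By the claim, we can choose inductively finite sets $\{\mu\}=F_1\subset F_2\subset\cdots$ of functionals of norm one, and unit vectors $d_n\in D$, such that
$$\max_{\varphi\in F_n}|\varphi(d_n)|\le\frac1{n^2},\qquad\max_{\varphi\in F_{n+1}}|\varphi(y)|\ge\frac{\|y\|}2\quad\forall y\in\operatorname{span}\{d_1,\dots,d_n\}.$$
A weak cluster point $y$ of $(d_n)$ is annihilated by $F=\bigcup_nF_n$. It also lies in the closed span of $(d_n)$, on which $\sup_{\varphi\in F}|\varphi(\cdot)|\ge\|\cdot\|/2$. Hence $y=0$. Finally, $(d_n)$ is tangential, with $\mu_k=\mu$. $\square$

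**Theorem 3.8.** Let $D\ne\{0\}$ be a closed, convex and pointed cone in a Banach space $Y$. The following statements are equivalent.

(a) $D$ is tangentially compact.

(b) $A^+\cap D^{s+}\ne\emptyset$ for every closed convex cone $A$ with $A\cap(-D)=\{0\}$.

(c) $\mathrm{LS}(C,\varepsilon)$ holds for every nonempty $C\subset D\setminus\{0\}$ and every $\varepsilon\ge0$.

(d) $\mathrm{LS}(C,\varepsilon)$ holds for some nonempty, convex and weakly compact $C\subset D\setminus\{0\}$ and some $\varepsilon\ge0$.

*Proof.* The implication (b) ⇒ (c) follows from Lemma 3.1(a), and (c) ⇒ (d) is obvious. For (d) ⇒ (b), apply Lemma 3.1(a) to $A+\operatorname{cone}C$, which belongs to $\mathcal A$ by Lemma 3.1(b).

(a) ⇒ (b). By Lemma 3.7 there is $\mu_0$ satisfying (1). Let $A\in\mathcal A$. If $0\notin\operatorname{cl}(A+B_{\mu_0})$, some functional has a positive infimum on $A+B_{\mu_0}$, and it belongs to $A^+\cap D^{s+}$.

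Assume now that $0\in\operatorname{cl}(A+B_{\mu_0})$. Since $B_{\mu_0}$ is bounded away from $0$, there are $a_n\in A$ and unit vectors $d_n\in D$ with $a_n+d_n\to0$. Every weak cluster point of $(d_n)$ lies in $D\cap(-A)=\{0\}$. By (a), the sequence $(d_n)$ is not tangential.

Take $(m_k)$ from Lemma 3.2 and let $\mu$ be one of its weak* cluster points. Then $\mu\in A^+\cap D^+$. Put $\nu_k=m_k+\rho(m_k)\mu_0$. By (1) and (2), $\nu_k\in D^+$. Moreover, $\|\nu_k\|\to1$ and
$$0\le\nu_k(d_n)\le\|a_n+d_n\|+\rho(m_k)\|\mu_0\|. \tag{6}$$
Suppose that $\mu(d_0)=0$ for some $d_0\in D\setminus\{0\}$. Then $\nu_k(d_0)\to0$ along a subsequence. By (6), the functionals $\nu_k/\|\nu_k\|$ of this subsequence satisfy (3), so $(d_n)$ is tangential, a contradiction. Hence $\mu\in D^{s+}$.

(b) ⇒ (a). Suppose that $D$ is not tangentially compact. By Lemma 3.3, it suffices to find a $\{0\}$-singular sequence.

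Observe that (4) implies (S1) for $\Gamma=\{0\}$ and any numbers $r_n>0$. Indeed, given $d\neq0$, there are $N$ and $m\in Y^*$ with $m(d)>0$ and $m(y_n)=0$ for $n\ge N$. A small positive multiple of $m$ belongs to $M$. So we only need a sequence in $d_0+D$ that satisfies (4) and (S2).

*Case 1: $D$ has no bounded base.* Take $d_0,\mu,d_n$ from Lemma 3.7 and put $y_n=d_0+nd_n$. The vectors $y_n/n$ have norms tending to $1$ and no nonzero weak cluster point. By (KP), a subsequence of $(y_n)$ satisfies (4). Since $\mu(y_n)\le1/n$, this subsequence satisfies (S2) with $r_n=1/n$ and $m_k=\mu$.

*Case 2: there is $\mu_0$ satisfying (1).* Let $(d_n)$ be a tangential sequence of unit vectors with no nonzero weak cluster point, and let $d_0,\mu_k$ be as in Definition 2.4. Since $\mu_0(d_n)\ge1$, the sequence $y_n=d_0+d_n$ has no weak cluster point and is bounded away from $0$. By (KP), we may assume that it satisfies (4).

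With $\eta_k$ as in (3), put $m'_k=\mu_k-\eta_k\mu_0$. Then
$$m_k'(y_n)\le0\quad(n\ge k),\qquad m'_k(y_n)\le\mu_k(y_n)\le\eta_n\quad(n<k).$$
Also $\|m_k'\|\to1$ and $\rho(m_k')\le\eta_k\|\mu_0\|\to0$. Thus (S2) holds with $r_n=2\eta_n+1/n$ and the functionals $m'_k/\|m'_k\|$ for large $k$. $\square$

**Corollary 3.9.** Suppose that $D$ is tangentially compact and that $f-f(x)$ is nearly $(C,\varepsilon)$-subconvexlike on $S$ for all $x\in S$. Then
$$\operatorname{Be}(f,S,C,\varepsilon)=\bigcup_{\mu\in D^{s+}}\varepsilon\tau_C(\mu)\text{-}\operatorname{argmin}_S(\mu\circ f).$$
If $D$ is not tangentially compact, then for each singleton $C$ and each $\varepsilon\ge0$ this equality fails for a problem in which $S\subset Y$ is a closed convex cone and $f(x)=x$. That problem satisfies the convexity assumption at every $x\in S$.

*Proof.* Apply Theorem 3.8, and use the problem constructed in the proof of Lemma 3.1(a). In that problem all the sets $S+C(\varepsilon)-x$ are convex. $\square$

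The next result helps to verify tangential compactness. Recall that a norm is *locally uniformly rotund* if $\|y\|=\|y_n\|=1$ and $\|y+y_n\|\to2$ imply $y_n\to y$.

**Proposition 3.10.**

(a) If $Y$ is reflexive, $D$ is tangentially compact if and only if it has a weakly compact base.

(b) If $D$ is solid, it is tangentially compact if and only if, for each nonzero $\mu\in D^+\setminus D^{s+}$, every sequence of unit vectors $d_n\in D$ with $\mu(d_n)\to0$ has a nonzero weak cluster point.

(c) Suppose that the norm of $Y$ is locally uniformly rotund and $D=\{y\in Y:\omega(y)+\|y\|\le0\}$, where $\omega:Y\to\mathbb R$ is continuous and sublinear. Then $D$ is tangentially compact.

*Proof.* (a) This follows from Lemma 3.7, since bounded bases are weakly compact in a reflexive space.

(b) The sequences in the statement are tangential. Conversely, let $(d_n)$ satisfy (3), and let $q+\delta\mathbb B\subset D$ with $\delta>0$. Then $\mu_k(q)\ge\delta$, so a weak* cluster point $\mu\in D^+$ of $(\mu_k)$ is nonzero. It satisfies $\mu(d_0+d_n)\le\eta_n$, whence $\mu(d_0)=0$ and $\mu(d_n)\to0$.

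(c) Let $L>0$ be a Lipschitz constant of $h=-\omega-\|\cdot\|$. For $y\in D$ we have $y+(h(y)/L)\mathbb B\subset D$. Hence $h(y)\le L\mu(y)$ for every $\mu\in D^+$ of norm one. Let $(d_n)$ be a tangential sequence of unit vectors, where we take $\|d_0\|=1$. Since $\omega(d_0+d_n)\le\omega(d_0)+\omega(d_n)\le-2$, we obtain
$$0\le2-\|d_0+d_n\|\le h(d_0+d_n)\le L\mu_n(d_0+d_n)\le L\eta_n\to0 .$$
Therefore $d_n\to d_0$. $\square$

**Remark 3.11.** (a) Corollary 3.9 strictly improves [14, Corollary 3.6], and also its version for weakly compact bases, in every nonreflexive separable Banach space. By Kadec's theorem (see [8]), such a space has an equivalent locally uniformly rotund norm. By Theorem 3.8(b), tangential compactness does not depend on the equivalent norm chosen. For that norm, all the Bishop–Phelps cones
$$\{y\in Y:\varphi(y)\ge\|y\|\},\qquad\varphi\in Y^*,\ \|\varphi\|>1,$$
are solid and tangentially compact. No solid cone in a nonreflexive space has a weakly compact base $B$, because $[0,1]B$ would be a weakly compact set with interior points.

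(b) Such cones are abundant. With the same norm, every closed convex cone $D\ne\{0\}$ satisfying (1) is the intersection of the decreasing sequence of solid, tangentially compact cones
$$D_j=\{y\in Y: j\operatorname{dist}(y,D)+\|y\|\le2\mu_0(y)\}.$$

(c) The classical proof, which separates $A$ strongly from $-B_{\mu_0}$, cannot work for these cones. Suppose that $B_{\mu_0}$ is bounded but not weakly compact. By James's theorem (see [8]), some $\varphi\in Y^*$ does not attain its infimum $\beta$ on $B_{\mu_0}$. The half-space $A=\{\varphi-\beta\mu_0\ge0\}$ then belongs to $\mathcal A$, but its distance to $-B_{\mu_0}$ is zero.

(d) A bounded base is necessary by Lemma 3.7. It is not sufficient, as Example 3.6 shows for $\ell^1_+$.

In non-normable Fréchet spaces, no such improvement is possible among cones with a bounded base.

**Proposition 3.12.** Let $Y$ be a non-normable Fréchet space. Let $D$ be a closed convex cone with a base $B=B_{\mu_0}$ that is bounded but not weakly compact. Then $\mathrm{LS}(\{q\},\varepsilon)$ fails for all $q\in D\setminus\{0\}$ and $\varepsilon\ge0$.

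*Proof.* The proof of Lemma 3.1, with $G=\{q\}$, remains valid in $Y$. So it suffices to find $A\in\mathcal A$ with $A^+\cap D^{s+}=\emptyset$.

In a complete locally convex space, a closed convex set that is not weakly compact contains a decreasing sequence of nonempty closed convex sets with empty intersection (Šmulian and Dieudonné [7]). Take such sets $F_n\subset B$, and points $b_n\in F_n$. By Baire's theorem $\operatorname{span}B\ne Y$, since otherwise $Y$ would have a bounded neighborhood of $0$. Choose $u\notin\operatorname{span}B$ with $\mu_0(u)=0$. Let $-A$ be the closed convex cone generated by the vectors $b_1+b_n+u/n$.

Suppose that $-A$ contains some $y\in D\setminus\{0\}$. We may assume that $\mu_0(y)=2$. Then $y$ is the limit, as $i\to\infty$, of finite convex combinations $\sum_n\alpha_{in}(b_1+b_n+u/n)$, and we may assume that $\sum_n\alpha_{in}/n\to s$. Since $y-su\in D$, we have $su\in\operatorname{span}B$, so $s=0$. Thus $\alpha_{in}\to0$ for each $n$. It follows that $y-b_1\in F_N$ for every $N$, a contradiction. Hence $A\in\mathcal A$.

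Finally, each $\mu\in A^+\cap D^+$ satisfies $\mu(b_1)\le-\mu(u)/n\to0$, so $\mu\notin D^{s+}$. $\square$

## 4. Approximate proper saddle points

For $\mu\in D^{s+}$ and $\delta\ge0$, we consider the set-valued Lagrangian and the approximation sets of [14]:
$$\Phi_\mu(x,\lambda)=f(x)+\lambda(g(x))B_\mu,\qquad C_\mu(\delta)=\{d\in D:\mu(d)>\delta\}.$$
We allow a different error in each of the two saddle point conditions.

**Definition 4.1.** Let $\varepsilon_1,\varepsilon_2\ge0$. A pair $(x_0,\lambda)\in X\times K^+$ is a *proper $(\varepsilon_1,\varepsilon_2)$-saddle point* of $\Phi_\mu$ if

(i) $\operatorname{cl}\operatorname{cone}\big(\Phi_\mu(X,\lambda)+C_\mu(\varepsilon_1)-\Phi_\mu(x_0,\lambda)\big)\cap(-D)=\{0\}$;

(ii) $\big(\Phi_\mu(x_0,K^+)-\Phi_\mu(x_0,\lambda)\big)\cap C_\mu(\varepsilon_2)=\emptyset$.

For $\varepsilon_1=\varepsilon_2$ this is [14, Definition 4.3], applied to $B_\mu$ and $C_\mu(1)$.

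**Theorem 4.2.** Assume $\mathrm{LS}(C,\varepsilon)$, which holds in particular if $D$ is tangentially compact. Let $x_0\in S$. Suppose that the Slater condition holds and that
$$W=\operatorname{cl}\operatorname{cone}\big((f-f(x_0),g)(X)+C(\varepsilon)\times K\big)$$
is convex. Then the following statements are equivalent.

(a) $x_0\in\operatorname{Be}(f,S,C,\varepsilon)$.

(b) There are $\mu\in D^{s+}$ and $\lambda\in K^+$ such that
$$\mu(f(x))+\lambda(g(x))\ge\mu(f(x_0))-\varepsilon\tau_C(\mu)\qquad\forall x\in X.$$

(c) There are $\mu\in D^{s+}$, $\lambda\in K^+$ and $\varepsilon_1,\varepsilon_2\ge0$ with $\varepsilon_1+\varepsilon_2=\varepsilon\tau_C(\mu)$ such that $(x_0,\lambda)$ is a proper $(\varepsilon_1,\varepsilon_2)$-saddle point of $\Phi_\mu$.

*Proof.* (a) ⇒ (b). As in [14, Lemma 3.1(b)], we have
$$(y,z)\in W,\quad z\in-\operatorname{int}K\quad\Longrightarrow\quad y\in A(x_0). \tag{7}$$
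Indeed, take a net $\alpha_i(f(x_i)+c_i-f(x_0),\,g(x_i)+k_i)\to(y,z)$ with $\alpha_i\ge0$, $c_i\in C(\varepsilon)$ and $k_i\in K$. Its second component is eventually in $-\operatorname{int}K$, and then $\alpha_i>0$ and $x_i\in S$.

By the Slater condition, there is $(\bar y,\bar z)\in W$ with $\bar z\in-\operatorname{int}K$. If $(y,0)\in W$, then $(y+t\bar y,t\bar z)\in W$ for all $t>0$. Using (7) and letting $t\downarrow0$, we get $y\in A(x_0)$. Conversely, $A(x_0)\times\{0\}\subset W$, because $-g(x)\in K$ for $x\in S$. Thus $A(x_0)=\{y:(y,0)\in W\}$ is convex, and $\mathrm{LS}(C,\varepsilon)$ gives $\mu\in D^{s+}\cap A(x_0)^+$.

By (7), the convex cone $\{(\mu(y),z):(y,z)\in W\}$ does not meet the open convex set $(-\infty,0)\times(-\operatorname{int}K)$. By separation, there is a nonzero pair $(\alpha,\lambda)\in\mathbb R_+\times K^+$ such that $\alpha\mu(y)+\lambda(z)\ge0$ on $W$. If $\alpha=0$, then $\lambda\ne0$ and $\lambda(\bar z)<0$, a contradiction. So we may take $\alpha=1$. Evaluating at $(f(x)+c-f(x_0),g(x))$ and taking the infimum over $c\in C(\varepsilon)$ gives (b).

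(b) ⇒ (c). Put $\varepsilon_2=-\lambda(g(x_0))\ge0$ and $\varepsilon_1=\varepsilon\tau_C(\mu)-\varepsilon_2$. Taking $x=x_0$ in (b) shows that $\varepsilon_1\ge0$. By (b), $\mu$ is nonnegative on $\Phi_\mu(X,\lambda)+C_\mu(\varepsilon_1)-\Phi_\mu(x_0,\lambda)$, which gives (i). Moreover, $\mu\le\varepsilon_2$ on $\Phi_\mu(x_0,K^+)-\Phi_\mu(x_0,\lambda)$, which gives (ii).

(c) ⇒ (a). We adapt the proof of [14, Theorem 4.13]. Let $s=-\lambda(g(x_0))\ge0$. Since $sB_\mu=\Phi_\mu(x_0,0)-\Phi_\mu(x_0,\lambda)$, condition (ii) gives $s\le\varepsilon_2$.

Let $x\in S$, $c\in C(\varepsilon)$ and $t>1$. Put $b=c/\mu(c)$ and $r=-\lambda(g(x))\ge0$. Then
$$f(x)+tc-f(x_0)=(f(x)-rb)+(t\mu(c)+r-s)b-(f(x_0)-sb),$$
and $t\mu(c)+r-s>\varepsilon\tau_C(\mu)-\varepsilon_2=\varepsilon_1$. So this vector belongs to the closed cone in (i). Letting $t\downarrow1$, we see that this cone contains $A(x_0)$, and (a) follows. $\square$

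**Remark 4.3.** (a) For Banach objective spaces, Theorem 4.2 improves [14, Theorems 3.8 and 4.10, Corollary 4.15]. The hypothesis on $D$ is weaker, and the additional assumptions (A1) and (A2) of [14] on $C$ are not needed. The near subconvexlikeness on $S$ is deduced instead of assumed. The error is also the same in both directions, whereas it may double in [14].

(b) The idea of splitting the error between minimality and complementary slackness comes from scalar optimization [21]. Lagrangian duality for $(C,\varepsilon)$-proper solutions is studied in [15].

(c) If $D$ is not tangentially compact, the problem of Corollary 3.9, with $g\equiv-1$, satisfies the other assumptions of Theorem 4.2, and (a) ⇒ (b) fails for it. So tangential compactness is also necessary for the multiplier rule to hold for all $C$.

## 5. Conclusions

For Banach objective spaces, we have determined when the $(C,\varepsilon)$-proper solutions of all nearly subconvexlike problems are characterized by strictly positive functionals. For a fixed set $C$, the conditions are the Kreps–Yan property and the absence of $C$-singular sequences. For all $C$ at once, the condition is tangential compactness of the ordering cone.

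Tangential compactness lies strictly between having a weakly compact base and having a bounded base, although the three properties coincide in reflexive spaces. Under the Slater condition and joint near subconvexlikeness, it also yields multiplier and saddle point characterizations with no loss in the error.

Outside Banach spaces we have proved only the negative result of Proposition 3.12. A characterization in general locally convex spaces is left open.
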